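\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Covariance spectra of Gaussian linear systems\\ conditioned on stability}
\author{Claude}
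\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the logarithmic size of the principal variances of a
randomly coupled linear system that is stable although its damping lies
below the stability threshold. The $N\times N$ coupling matrix is real
or complex Gaussian, with a fixed correlation in $(-1,1)$ between
reciprocal entries, and is conditioned on stability. The damping is
nonnegative and falls short of the threshold by $\delta_N$, which is
constant or tends to zero with $\sqrt N\delta_N/\log^2N\to\infty$.
We prove that of order $N\delta_N^{3/2}$ eigenvalues of the stationary
covariance are exponentially large in $\sqrt N\delta_N$, and that their
logarithms follow an explicit water-filling law. The law is the same for
one noise source as for isotropic noise. It holds at all ranks for complex
matrices, and at all but the first $o(N\delta_N^{3/2})$ ranks for real
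matrices. For isotropic noise, at a frequency inside the amplified band
(and much larger than $N^{-1/2}$ in the real case), the logarithms of the
leading eigenvalues of the spectral density have limiting ratios
$1:\frac12:\frac38:\frac5{16}:\cdots$. For complex matrices we also find
the growth curve of the logarithm of the total variance, which saturates
at an explicit time of order $N\delta_N$. The proof combines rigidity of
the eigenvalues at a hard wall, product formulas for the Schur form, and
a random thinning of the nearly undamped modes.
\end{abstract}

\section{Introduction}

A typical large system with random interactions is stable only when its
damping exceeds a threshold \cite{May}. Just above the threshold, noise
is strongly amplified in a small fraction of the directions. Feng
\cite{Feng} found the covariance spectrum in this regime. For bounded
real iid entries and an excess damping $\delta\to0$ with
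$\delta\ge N^{-1/2+\varepsilon}$, the principal components of rank
comparable to $N\delta^{3/2}$ have variances of order $\delta^{-2}$,
with an explicit profile.

Below the threshold, stable samples are rare, but they are the only
samples that have a stationary state. If all that is known about a
strongly coupled system is that it is stable, the natural null model is
therefore the random matrix conditioned on stability. We ask how large
the fluctuations of this model are, and how they are shared among the
principal components. The rank scale turns out to be the same as above
the threshold, with $\delta$ now the deficit of damping. The variances,
however, are exponential in $\sqrt N\delta$.

Consider the system
\begin{equation}\label{eq:OU}
 dY_t=AY_t\dd t+B\,dW_t,\qquad A=X-aI,
\end{equation}
where $W_t$ is a standard Brownian motion. The $N\times N$ matrix $X$ is
real ($\beta=1$) or complex ($\beta=2$), with density proportional to
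\begin{equation}\label{eq:ensemble}
 \exp\Bigl\{-\frac{\beta N}2\bigl(\tr XX^*-\alpha\Re\tr X^2\bigr)\Bigr\}.
\end{equation}
The fixed number $\alpha\in(-1,1)$ is the correlation of reciprocal
entries. For $\alpha=0$ the entries are independent with variance $1/N$.
The eigenvalues of a typical sample fill an ellipse with density $N/\pi$
and semi-axes $a_c$ and $1/a_c$, where
\[
 a_c=\sqrt{(1+\alpha)/(1-\alpha)}
\]
is the stability threshold. The noise matrix $B$ is any deterministic
matrix with $N$ rows, over the same field, with $\norm B=1$. It may be
the identity or a single column.

We write $a=a_c-\delta$ and assume throughout that the deterministic
sequence $\delta=\delta_N\in(0,a_c]$ satisfies
\begin{equation}\label{eq:window}
 \delta_N\text{ is constant},\qquad\text{or}\qquad
 \delta_N\to0\ \text{ and }\ \frac{\sqrt N\delta_N}{\log^2N}\to\infty.
\end{equation}
From now on, $\Prob$ denotes the law \eqref{eq:ensemble}
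\emph{conditioned on the event that every eigenvalue of $A$ has negative
real part}. The finite-time and stationary covariances are
\[
 Q_T=\int_0^Te^{tA}BB^*e^{tA^*}\dd t,\qquad Q=Q_\infty .
\]
Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are listed in
decreasing order.

Under the conditioning, a layer of eigenvalues forms along the line
$\Re z=a$, which we call the wall. Its density at $a+iy$ is $NF(y)/\pi$,
where $F$ is defined as follows. There is a unique
$\vartheta\in(0,\pi/2)$ such that
\begin{equation}\label{eq:parameters}
 a=r\Bigl(\cos\vartheta-a_c^2\,
       \frac{\sin\vartheta-\vartheta\cos\vartheta}\pi\Bigr),\qquad
 r=\Bigl(a_c^{-2}+\frac{\vartheta-\sin\vartheta\cos\vartheta}\pi\Bigr)^{-1/2}.
\end{equation}
Put
\begin{align}
 \mathsf y(\theta)&=\frac r\pi\left[(\pi a_c^{-2}+\vartheta)\sin\theta
   +(\cos\theta-\cos\vartheta)
   \log\left|\frac{\sin\frac{\vartheta+\theta}2}
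                  {\sin\frac{\vartheta-\theta}2}\right|\,\right],
   \label{eq:y}\\
 F(y)&=r\int_0^\vartheta\one_{\{\mathsf y(\theta)\ge|y|\}}\sin\theta\dd\theta .
   \label{eq:F}
\end{align}
The maximum of $F$ is $F(0)=r(1-\cos\vartheta)$. The covariance spectrum
is described by the area under the graph of $F$ above a given level:
\begin{equation}\label{eq:H}
 H(h)=\frac1\pi\int_\R(F(y)-h)_+\dd y,\qquad
 H^{-1}(\rho)=\inf\{h\ge0:H(h)\le\rho\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:window}, and let $X$ be real or complex. For every fixed
$\varepsilon>0$,
\begin{equation}\label{eq:main}
 \max_{\varepsilon N\delta_N^{3/2}\le k\le N}\ \frac1{\delta_N}
 \left|\frac{\log_+\lambda_k(Q)}{\sqrt{\pi N}}-H^{-1}(k/N)\right|
 \xrightarrow{\Prob}0 .
\end{equation}
In the complex case the maximum may be taken over all $1\le k\le N$; in
particular, $\log\lambda_1(Q)/(\sqrt{\pi N}F(0))\to1$ in probability.
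In the real case this ratio lies in $[1-\varepsilon,5+\varepsilon]$ with
probability tending to one.
\end{theorem}

The limit does not depend on $B$. To this accuracy, one noise source
produces the same large variances as $N$ independent sources. For constant
$\delta$, the fraction of amplified components is the mass $H(0)$ of the
wall, and Proposition~\ref{prop:bounded} shows that the variances at
larger macroscopic ranks stay bounded.

The case $\alpha=a=0$ is an iid Gaussian matrix conditioned to have its
spectrum in the left half-plane. Here $\tan\vartheta=\pi+\vartheta$, and
numerical evaluation gives $H(0)\simeq0.430$ and
$\sqrt\pi F(0)\simeq1.188$. Thus about $43\%$ of the principal variances
are exponentially large in $\sqrt N$, and the limiting profile of
$N^{-1/2}\log\lambda_k$ descends from $1.188$ to zero. Near the threshold
the profile is elementary.

\begin{corollary}\label{cor:critical}
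Assume \eqref{eq:window} with $\delta_N\to0$. Uniformly over the ranks
allowed in Theorem~\ref{thm:main},
\[
 \log_+\lambda_k(Q)=\sqrt{\pi N}
 \left(\delta_N-a_c\Bigl(\frac{3\pi k}{4\sqrt2\,N}\Bigr)^{2/3}\right)_+
 +o_{\Prob}(\sqrt N\delta_N).
\]
\end{corollary}

To leading order, the expression in parentheses is the $k$th largest
growth rate that the elliptic law predicts for the \emph{unconditioned}
system. Each instability removed by the conditioning therefore reappears
as a principal component, whose log-variance is $\sqrt{\pi N}$ times the
suppressed growth rate.

The covariance at a single frequency has a different structure. For
$B=I$, the spectral density of the stationary process is
\[
 S(y)=(iy-A)^{-1}\bigl((iy-A)^{-1}\bigr)^*,\qquad
 Q=\frac1{2\pi}\int_\R S(y)\dd y .
\]
On the logarithmic scale, its leading eigenvalues are separated from one
another wherever $F(y)$ is comparable to $\delta$.

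\begin{theorem}\label{thm:frequency}
Assume \eqref{eq:window}, and let $y_N$ be a bounded deterministic
sequence. In the real case assume also that $\sqrt N|y_N|\to\infty$.
For every fixed $k\ge1$,
\[
 \log\lambda_k(S(y_N))=\binom{2k-2}{k-1}4^{1-k}\sqrt{\pi N}\,F(y_N)
   +o_{\Prob}(\sqrt N\delta_N).
\]
\end{theorem}

The last result describes how the variance accumulates when the system
starts from rest. Let $g(d)=e^{d^2}\erfc(d)$.

\begin{theorem}\label{thm:time}
Assume \eqref{eq:window}, and let $X$ be complex. For every fixed $s>0$
and $T=sNF(0)$,
\[
 \frac{\log\tr Q_T}{\sqrt{\pi N}F(0)}\xrightarrow{\Prob}
 G(s):=\inf_{d>0}\Bigl\{g(d)+\frac{2sd}{\sqrt\pi}\Bigr\}.
\]
Here $G(s)<1$ for $s<1$, and $G(s)=1$ for $s\ge1$.
\end{theorem}

Thus the logarithm of the total variance reaches its stationary value,
to leading order, at the time $NF(0)$. Since $g(d)\sim(\sqrt\pi d)^{-1}$
at infinity, the limiting curve starts as $G(s)\sim2\sqrt{2s/\pi}$.

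All three theorems concern Gaussian entries and have logarithmic accuracy.
For real matrices, our estimates are not sharp within distance
$O(N^{-1/2})$ of the point $a$, where conjugate eigenvalues interact.
This is the reason for the restrictions in the real case. In particular,
we do not identify the constant for the largest real covariance eigenvalue.

\subsection{Previous work}

Earlier results on covariance spectra concern typical stable samples.
Erd\H os, Kr\"uger and Renfrew \cite{EKR} obtain the critical decay of
the averaged response. Hu and Sompolinsky \cite{HS} compute the spectrum
of the long-window and frequency-resolved covariance.
Zavatone-Veth \cite{ZV} treats the equal-time covariance in discrete
time, and Feng \cite{Feng} treats it in continuous time near the
threshold. The proof in \cite{Feng} expands moments in matrix words of
length $o(\sqrt N)$. By Theorem~\ref{thm:time}, the times relevant here
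are much longer than $\sqrt N$, and we use a different method.

Armstrong, Serfaty and Zeitouni \cite{ASZ} showed that a constraint on
the Ginibre eigenvalues creates a singular part of the equilibrium measure
on the boundary of the constraint. The half-plane problem has recently
been solved explicitly, in \cite{Half1} for the Ginibre ensemble and in
\cite{Half2} for elliptic ensembles; see also \cite{Strip}. This measure
is therefore not new. We verify it in Appendix~\ref{app:measure} because
we need it in the form \eqref{eq:F}, with estimates that are uniform near
the threshold. Local eigenvalue statistics at circular hard walls are
studied in \cite{Seo,ACC}. These results concern the eigenvalues of $X$,
which do not determine $Q$.

The recursion for eigenvectors in the Schur basis goes back to Chalker and
Mehlig \cite{CM}. Bourgade and Dubach \cite{BD} showed that, given the
spectrum, the condition number of a complex Ginibre eigenvalue is a product
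of independent variables. Dubach, Fares and Thomas \cite{DFT} study the
condition number of a conditioned outlier. Section~\ref{sec:products} adapts
the product formula to subsets of the spectrum, to several columns, and to
real matrices. Our rigidity estimate starts from Ameur's method of weighted
Lagrange polynomials \cite{Ameur}; a related maximum principle for the
Coulomb gas is due to Thoma \cite{Thoma}. Cauchy matrices are a standard
tool for Lyapunov equations \cite{ASZh}, and the estimation of singular
values through distances to the span of selected columns underlies
rank-revealing factorizations \cite{GE}.

\subsection{The argument}

Two eigenvalues of $X$ at distance $O(N^{-1/2})$ have eigenvectors that
overlap substantially. In a typical sample, each eigenvalue has $O(1)$
such neighbors. At the wall it has of order $\sqrt NF(y)$ of them, and
their effects multiply. Section~\ref{sec:eigenvalues} counts these
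neighbors, by showing that the logarithmic potential of the eigenvalues
stays within $O(\log N)$ of its equilibrium value outside tiny discs.
Section~\ref{sec:products} converts the counts into distances between
eigenvectors and invariant subspaces.

Section~\ref{sec:covariance} passes from these distances to the whole
covariance spectrum. Given a level $h$, we delete eigenvalues on the wall
at random until the profile $F$ is reduced to $\min(F,h)$. On the span of
the remaining eigenvectors, the covariance is at most about
$e^{\sqrt{\pi N}h}$. Each deleted eigenvector has squared distance about
$e^{-\sqrt{\pi N}h}$ from that span. It is nearly undamped, so the dynamics
eventually separates it from the others, and this yields a variance of at
least about $e^{\sqrt{\pi N}h}$. The min--max principle then identifies the
number of larger variances with the number of deleted eigenvalues, which
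is about $NH(h)$. Section~\ref{sec:frequency} applies the product formula
to the resolvent and proves Theorems~\ref{thm:frequency} and \ref{thm:time}.

We use the abbreviations
\[
 L=\sqrt N\delta,\qquad m_N=N\delta^{3/2},\qquad \omega=L^{1/2}\log N .
\]
By \eqref{eq:window}, $\log^2N\le\omega=o(L)$ and
$m_N=L\sqrt{N\delta}\ge LN^{1/4}$ for large $N$. Constants $c,C$ may
depend on any parameter that is held fixed, and $N$ is always large.

\section{The eigenvalues at the wall}\label{sec:eigenvalues}

Write the eigenvalues of $X$ as $z_j=a-\gamma_j+iy_j$, with $\gamma_j>0$,
and put
\[
 \chi(z)=\prod_j(z-z_j),\qquad \HH=\{\Re z\le a\},\qquad
 V(z)=\tfrac12(|z|^2-\alpha\Re z^2).
\]

\subsection{The Schur decomposition}

We use the classical description of the Ginibre ensembles
\cite{Ginibre,LS,Edelman}; see also \cite[Eq.~(1.7) and Section~2.1]{BF}.
Both the term containing $\alpha$ in \eqref{eq:ensemble} and the stability
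constraint are functions of the spectrum. They change the eigenvalue
density but not the conditional law of $X$ given its spectrum.

In the complex case, the eigenvalues have density proportional to
\begin{equation}\label{eq:complex-density}
 \prod_{i<j}|z_i-z_j|^2\prod_je^{-2NV(z_j)}
\end{equation}
on $\HH^N$. In the real case, the configurations in $\HH$ with $n$ real
eigenvalues and $m$ eigenvalues $w_1,\dots,w_m$ in the upper half-plane,
where $n+2m=N$, have density
\begin{equation}\label{eq:real-density}
 \frac{2^m}{\mathsf Z\,n!\,m!}\prod_{i<j}|z_i-z_j|\prod_je^{-NV(z_j)}
   \prod_{l=1}^mg(\sqrt{2N}\,\Im w_l).
\end{equation}
The constant $\mathsf Z$ does not depend on $m$.

A \emph{class} is a conjugate pair of eigenvalues of a real matrix, or a
single eigenvalue in all other cases. We identify classes with their sets
of indices and write $[i]$ for the class of $i$. Condition on the spectrum
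and choose any order of the classes. Then $X$ is unitarily similar
(orthogonally, if it is real) to a block upper triangular matrix with one
diagonal block for each class, in this order, and with the following law.
The diagonal blocks and the entries above them are all independent. Those
entries are centered Gaussian with variance $1/N$, real if $\beta=1$ and
circular complex if $\beta=2$. The block of a pair $w,\bar w$ is unitarily
similar to
\begin{equation}\label{eq:block}
 \begin{pmatrix}\bar w&\tau\\0&w\end{pmatrix},\qquad
 \text{where $\tau>0$ has density proportional to }
 \frac{\tau\,e^{-N\tau^2/2}}{\sqrt{\tau^2+4(\Im w)^2}} .
\end{equation}
The order plays no role in the derivation, because two blocks contribute
to the Jacobian only through the product of the distances between their
eigenvalues. Since the denominator in \eqref{eq:block} increases with
$\tau$, we have $\Prob(N\tau^2>s)\le e^{-s/2}$ and $\E\tau^2\le2/N$.

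\subsection{Weighted polynomials}

The following facts are verified in Appendix~\ref{app:measure}.

\begin{proposition}\label{prop:measure}
There is an open set $\Omega\subset\HH$ such that
\[
 \mu=\pi^{-1}\one_\Omega\dd x\dd y+\pi^{-1}F(y)\dd y\big|_{x=a}
\]
is a probability measure, with support $K\subset\{|z|\le C\}$. Its potential
$U(z)=\int\log|z-w|\,\mu(\mathrm dw)$ is $C$-Lipschitz on $\C$, and there is
a constant $\ell$ with
\begin{equation}\label{eq:EL}
 U+\ell\le V\ \text{ on }\HH,\qquad U+\ell=V\ \text{ on }K .
\end{equation}
Here $C$ depends only on $\alpha$. The function $F$ is even, continuous,
nonincreasing in $|y|$, and zero for $|y|\ge C\sqrt\delta$. As
$\delta\to0$, uniformly in $y$,
\begin{equation}\label{eq:parabola}
 F(y)=(\delta-a_c^3y^2/2)_++O(\delta^{3/2}).
\end{equation}
\end{proposition}

In either case of \eqref{eq:window}, the functions $F(\sqrt\delta\,s)/\delta$
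therefore have a common compact support and converge uniformly to a
continuous function $F_*(s)$ with $F_*(0)>0$.

For a polynomial $P$, let $W_P=|P|e^{-NV}$ and $M_P=\sup_\HH W_P$. The first
part of the next lemma is the usual maximum principle for weighted
polynomials \cite{ST}.

\begin{lemma}\label{lem:polynomial}
Let $P\ne0$ have degree at most $N$. Then $M_P$ is attained on $K$, and
\begin{equation}\label{eq:BW}
 \log|P|-NU\le\log M_P+N\ell\qquad\text{on }\C .
\end{equation}
Moreover, $W_P\ge cM_P$ on a square of side $c/N$ contained in
$\HH\cap\{|\Im z|\ge c/N\}$.
\end{lemma}

\begin{proof}
Let $z_*$ maximize $W_P$ on $K$. The function $\log|P|-NU$ is subharmonic
off $K$ and bounded above. On $K$ it is at most $\log W_P(z_*)+N\ell$, so
this bound holds everywhere. By \eqref{eq:EL}, $W_P\le W_P(z_*)$ on $\HH$.
This proves the first two assertions. Equality holds in \eqref{eq:BW} at
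$z_*$, and $U$ is Lipschitz, so $|P|\le C|P(z_*)|$ within distance $1/N$ of
$z_*$. Cauchy's estimate gives $|P|\ge|P(z_*)|/2$ within distance $c/N$.
On that disc $NV$ varies by $O(1)$, and the disc contains a square of the
required kind.
\end{proof}

\subsection{Rigidity from the minimum principle}

Call the spectrum \emph{regular} if
\[
 |z_i|\le N,\qquad \gamma_i\ge N^{-3},\qquad |z_i-z_j|\ge N^{-10}
 \qquad(i\ne j),
\]
and if, for all $i$ with at most one exception,
\begin{equation}\label{eq:derivative}
 |\chi'(z_i)|e^{-NV(z_i)}\ge N^{-23}M_\chi .
\end{equation}
Let $\mathcal G$ be the event that the spectrum is regular and
$\norm X_\HS\le N$.

\begin{lemma}\label{lem:regular}
We have $\Prob(\mathcal G)\to1$.
\end{lemma}

\begin{proof}
\emph{The norm and the distance to the wall.}
Let $\Prob_0$ be the unconditioned law. Replacing $X$ by $X-sI$ multiplies
its density by
\[
 \exp\{-\tfrac12\beta N(1-\alpha)(Ns^2-2s\Re\tr X)\}.
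\]
Choose $C_0$ with $\Prob_0(\norm X\le C_0)\ge1/2$. Translating this event
with $s=C_0+1$ shows that stability has $\Prob_0$-probability at least
$e^{-CN^2}$. A chi-square tail bound gives
$\Prob_0(\norm X_\HS>N)\le e^{-cN^3}$. Hence $\Prob(\norm X_\HS\le N)\to1$,
and on this event $|z_i|\le N$ and $|\tr X|\le N^{3/2}$. Now translate the
set of stable matrices with $\norm X_\HS\le N$, using $s=N^{-3}$. The density
changes by a factor $1+O(N^{-1/2})$, and every translated matrix has
$\min_i\gamma_i\ge N^{-3}$. This inequality therefore holds with
$\Prob$-probability tending to one.

\emph{Complex matrices.}
Let $P=\chi/(z-z_i)$. By \eqref{eq:complex-density} and
Lemma~\ref{lem:polynomial}, the conditional density of $z_i$ given $P$ is at
most $CN^2(W_P/M_P)^2$. Consider the event that $|z_i|\le N$ and that either
$W_P(z_i)\le N^{-10}M_P$ or $z_i$ is within $N^{-10}$ of a zero of $P$. Its
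probability is $O(N^{-16})$, so we may exclude it for all $i$.

\emph{Real matrices.}
Formula \eqref{eq:real-density}, with $n+2m=N-2$ and with the same weights
and constant $\mathsf Z$, defines a measure $\nu$ on monic real polynomials
$P$ of degree $N-2$. Remove from $\chi$ a conjugate pair, or two real zeros,
and call the quotient $P$. For nonnegative functions $f$,
\begin{align}
 \E\sum_lf(w_l,P)&=\int\nu(\mathrm dP)\int_{\HH\cap\{\Im w>0\}}
    f(w,P)\,4\Im w\;g(\sqrt{2N}\,\Im w)\,W_P(w)^2\dd^2w,\label{eq:pair}\\
 \E\sum_{\substack{i\ne j\\ z_i,z_j\in\R}}f(z_i,z_j,P)&=\int\nu(\mathrm dP)
    \iint_{x,x'<a}f(x,x',P)\,|x-x'|\,W_P(x)W_P(x')\dd x\dd x'.\label{eq:reals}
\end{align}
For $y>0$ we have $c\min(y,N^{-1/2})\le y\,g(\sqrt{2N}y)\le1$. Take $f=1$ in
\eqref{eq:pair}. The left side is at most $N$, so Lemma~\ref{lem:polynomial}
and the symmetry of $W_P$ give
\[
 \int M_P^2\,\nu(\mathrm dP)\le CN^4 .
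\]
Insert this bound in \eqref{eq:pair} again. The expected number of $w_l$ with
$|w_l|\le N$ that satisfy $W_P(w_l)\le N^{-10}M_P$, or lie within $N^{-10}$
of the real axis or of a zero of $P$, is $O(N^{-5})$. By \eqref{eq:reals},
the expected number of ordered pairs of real eigenvalues $x,x'\in[-N,N]$ with
$W_P(x)\le N^{-10}M_P$ or $|x-x'|\le N^{-10}$ is $O(N^{-3})$. We exclude these
events as well.

In both cases the eigenvalues are now $N^{-10}$-separated. Each of them has
$|\chi'(z_i)|e^{-NV(z_i)}\ge N^{-20}M_P$ for a corresponding quotient $P$,
unless it is the only real eigenvalue of a real matrix. Since $M_\chi$ is
attained on $K$, we have $M_\chi\le(2N)^2M_P$. This proves
\eqref{eq:derivative}.
\end{proof}

The rest of this section is deterministic.

\begin{proposition}[Rigidity]\label{prop:rigidity}
For a regular spectrum and every $\varphi\in C_c^2(\C)$,
\[
 \Bigl|\sum_j\varphi(z_j)-N\int\varphi\dd\mu\Bigr|
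 \le C\log N\,\norm{\Delta\varphi}_1+N^{-10}\norm{\Delta\varphi}_\infty .
\]
\end{proposition}

\begin{proof}
Put $u=\log|\chi|-NU$ and $m=\log M_\chi+N\ell$. The function $u$ is harmonic
near infinity and vanishes there. By \eqref{eq:BW}, $u\le m$ everywhere, and
hence $m\ge0$.

Let $\mathsf D_i$ be the open disc of radius $N^{-12}$ about $z_i$. On this
disc, $|\chi(z)/(z-z_i)|$ is within a factor two of $|\chi'(z_i)|$, by
separation, and $NU$ varies by $o(1)$. If \eqref{eq:derivative} holds for $i$,
then \eqref{eq:EL} gives
\[
 u\ge\log M_\chi+N(V-U)(z_i)-36\log N\ge m-36\log N
 \qquad\text{on }\partial\mathsf D_i .
\]
If there is an exceptional eigenvalue, label it $z_1$ and set
$\tilde u=u+\log|z-z_2|-\log|z-z_1|$. Otherwise set $\tilde u=u$. Outside all
the discs, $|\tilde u-u|\le14\log N$.

On the Riemann sphere with the nonexceptional discs removed, $\tilde u$ is
superharmonic. The minimum principle gives $\tilde u\ge m-50\log N$ there.
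Evaluation at infinity shows that $m\le50\log N$. Thus $|u|\le64\log N$
outside the discs. On $\mathsf D_i$ we have
$|u|\le C\log N+\bigl|\log|z-z_i|\bigr|$, so the integral of $|u|$ over all
the discs is at most $N^{-20}$. The difference to be estimated equals
$(2\pi)^{-1}\int u\,\Delta\varphi$, and the result follows.
\end{proof}

\subsection{Sums over the boundary layer}

Set
\[
 s_0=(NL)^{-1/2},\qquad \W=\{j:\gamma_j\le s_0\}.
\]
The indicator of a rectangle of diameter $t$ lies between two smooth functions
that agree with it outside the $s_0/2$-neighborhood of its boundary and
satisfy $\norm{\Delta\varphi}_\infty\le Cs_0^{-2}$ and
$\norm{\Delta\varphi}_1\le C(1+t/s_0)$. Apply Proposition~\ref{prop:rigidity}
in this way to $[a-s_0,a+s_0]\times I$. Since $F\le C\delta$ and
$N\delta s_0=L^{1/2}$, every interval $I$ satisfies
\begin{equation}\label{eq:wall-count}
 \#\{j\in\W:y_j\in I\}=\frac N\pi\int_IF(y)\dd y
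     +O\bigl(L^{1/2}+\omega\sqrt N|I|\bigr).
\end{equation}
For rectangles in $\{\Re z\le a-s_0\}$, only the planar part of $\mu$
contributes. Hence, for all $z\in\C$ and $s>0$,
\begin{equation}\label{eq:bulk-count}
 \#\{j\notin\W:\sqrt N|z-z_j|\le s\}\le C(s^2+\log N+\omega s).
\end{equation}

Let $E_k$ be a sum of $k$ independent standard exponential variables, and define
\begin{equation}\label{eq:kernels}
 \phi_k(s)=\E\log\Bigl(1+\frac{E_k}{s^2}\Bigr),\qquad
 \Phi_k(d)=\frac1\pi\int_\R\phi_k\bigl(\sqrt{d^2+s^2}\bigr)\dd s
   =2\,\E\bigl[\sqrt{d^2+E_k}-d\bigr].
\end{equation}
The last equality uses
$\int_\R\log\frac{s^2+b^2}{s^2+d^2}\dd s=2\pi(b-d)$ for $b,d\ge0$.
In particular,
\begin{equation}\label{eq:Phi-values}
 \Phi_1(d)=\sqrt\pi\,g(d),\qquad
 \Phi_k(0)=\frac{2\,\Gamma(k+\frac12)}{\Gamma(k)} .
\end{equation}

\begin{lemma}\label{lem:sums}
Fix $k\ge1$. Let $p\equiv1$, or let $p=h/\max(F,h)$ with $h/\delta$ a fixed
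positive number. For $z=x+iy$ put $d_j=\sqrt N|z-z_j|$, and omit from all sums
the indices with $|z-z_j|<N^{-10}$. Uniformly in $z\in\C$, in $D\ge1$, and over
regular spectra,
\begin{gather}
 \sum_{j\in\W}p(y_j)\phi_k(d_j)
   =\sqrt N\,p(y)F(y)\,\Phi_k(\sqrt N|x-a|)+o(L),\label{eq:sum-wall}\\
 \sum_{j\notin\W}\phi_k(d_j)=o(L),\qquad
 \sum_{j\in\W:\,d_j\ge D}\phi_k(d_j)\le\frac{CL}D,\label{eq:sum-rest}\\
 \sum_{j\in\W}\log\Bigl(1+\frac{4s_0^2}{|z-z_j|^2}\Bigr)=o(L).\label{eq:sum-cauchy}
\end{gather}
\end{lemma}

\begin{proof}
Let $n(s)$ and $\tilde n(s)$ count the indices with $d_j\le s$ that are not
omitted and lie inside and outside $\W$, respectively. Both vanish for
$s<N^{-10}$. By \eqref{eq:wall-count}, $n(s)\le C(L^{1/2}+Ls)$. The function
$\tilde n$ is bounded by $N$ and by \eqref{eq:bulk-count}. Also
\[
 0\le-\phi_k'(s)=\E\frac{2E_k}{s(s^2+E_k)}\le\frac{2k}{s(1+s^2)} .
\]
The first sum in \eqref{eq:sum-rest} equals
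$\int\tilde n\,|\phi_k'|=O(\log^2N+\omega)$. The second is at most
$\int_D^\infty n\,|\phi_k'|\le CL/D$. With $\sigma=2L^{-1/2}$, the sum in
\eqref{eq:sum-cauchy} equals
\[
 \int_0^\infty\frac{2\sigma^2n(s)}{s(s^2+\sigma^2)}\dd s
 \le C(L^{1/2}\log N+L\sigma)=o(L).
\]

For \eqref{eq:sum-wall}, fix $D$ and replace $\phi_k$ by the continuous,
compactly supported kernel
$\bigl(\min\{\phi_k,\phi_k(1/D)\}-\phi_k(D)\bigr)_+$. The left side changes by
at most the integral of $n|\phi_k'|$ outside $[1/D,D]$, which is
$O(\omega+L/D)$. The same replacement in the integral defining $\Phi_k$ changes
the right side by $O(L/D)$. Now only indices with $\sqrt N|y_j-y|\le D$
contribute. They have $\sqrt N\gamma_j\le L^{-1/2}\to0$. On this range $p$ and
$F/\delta$ vary by $o(1)$, since $N^{-1/2}=o(\sqrt\delta)$. Divide the range
into intervals of length $\eta/\sqrt N$. By \eqref{eq:wall-count}, each
contains $\eta\sqrt NF(y)/\pi+o(L)$ of the numbers $y_j$, $j\in\W$. The sum is
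thus a Riemann sum for the right side. Let $N\to\infty$, then $\eta\to0$, and
then $D\to\infty$.
\end{proof}

\section{Products from the triangular form}\label{sec:products}

Throughout this section we condition on a regular spectrum. Let $J$ be a
union of classes, and let $T_J$ be the leading $|J|\times|J|$ block of a Schur
form in which these classes come first. Let $\Xi$ be an independent matrix with
$|J|$ rows and iid centered Gaussian entries of variance $1/N$, over the same
field as $X$. Let $O$ be a deterministic complex matrix with $k$ orthonormal
columns, such that $\Xi O$ is defined. For $z$ at distance at least $N^{-10}$
from every $z_j$ with $j\in J$, put
\[
 Z=(z-T_J)^{-1}\Xi O,\qquad \mathcal L=\log\det(I_k+Z^*Z),\qquad
 \Sigma=\sum_{j\in J}\phi_k(\sqrt N|z-z_j|).
\]
Fix a sequence $D_N\to\infty$. Call $z$ \emph{admissible} if $\beta=2$, or if
$\beta=1$ and $\sqrt N|z-a|\ge D_N$.

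\begin{lemma}\label{lem:product}
Fix $k\ge1$. With conditional probability at least $1-N^{-3}$, we have
$\mathcal L\le5\Sigma+o(L)$ and, if $z$ is admissible,
$\mathcal L=\Sigma+o(L)$. The error terms are deterministic and uniform in
$z$, $J$, $O$ and the spectrum.
\end{lemma}

\begin{proof}
\emph{The product formula.}
In the real case, complex conjugation of $z$ and $O$ allows us to assume
$\Im z\ge0$. We also conjugate $T_J$ by a block diagonal unitary matrix that
brings each $2\times2$ block to the form \eqref{eq:block} with $\Im w>0$, and
transform $\Xi$ accordingly. This does not change $\mathcal L$. In both cases
$T_J$ is now triangular.

Append the rows of $O$ below those of $Z$, and let $Z_j$ consist of all the
rows below row $j$. Let $\mathsf r_j$ be the part of row $j$ of $(T_J\ \ \Xi)$
to the right of the diagonal. Back substitution shows that row $j$ of $Z$ is
$\mathsf r_jZ_j/(z-z_j)$. Adding this row is a rank-one update of $Z_j^*Z_j$.
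Therefore
\begin{equation}\label{eq:product}
 \mathcal L=\sum_{j\in J}Y_j,\qquad
 Y_j=\log\Bigl(1+\frac{\norm{\mathsf r_jO_j}^2}{|z-z_j|^2}\Bigr),\qquad
 O_j=Z_j(Z_j^*Z_j)^{-1/2}.
\end{equation}
The matrix $O_j$ has $k$ orthonormal columns and is determined by the rows
below $j$. We expose the classes from the bottom upward, each together with its
diagonal block and its rows. Write $\E'$ for the expectation given the classes
below the current one, and put $d_j=\sqrt N|z-z_j|$.

\emph{Conditional means.}
In the complex case, $N\norm{\mathsf r_jO_j}^2$ has the conditional law of
$E_k$. Hence $\E'Y_j=\phi_k(d_j)$.

In the real case, let $\epsilon_j=\min\{1,(\sqrt Ny_j)^{-1}\}$ if $y_j>0$, and
$\epsilon_j=1$ otherwise. We claim that
\begin{equation}\label{eq:means}
 (1-\epsilon_j)\phi_k(d_j)\le\E'Y_j\le(1+4\epsilon_j)\phi_k(d_j).
\end{equation}
Consider a pair $w,\bar w$. Let $e',e$ be the orthonormal basis of $\C^2$ in
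which its block has the form \eqref{eq:block}. Let $\mathcal T$ consist of the
two original real Gaussian rows to the right of that block. For the row of $w$
we have $\mathsf r_jO_j=e^*\mathcal TO'$, where $O'$ has orthonormal columns
and is determined by the lower classes.

The rows $e^*$ and $e^{\mathsf T}$ are unit left eigenvectors of the real
block, for $w$ and $\bar w$. Computing their angle in the form
\eqref{eq:block} gives
\[
 q:=|e^{\mathsf T}e|=\frac\tau{\sqrt{\tau^2+4(\Im w)^2}},\qquad
 \E q\le\epsilon_j .
\]
After multiplication by a phase, $e$ has orthogonal real and imaginary parts,
with squared norms $(1\pm q)/2$. Given the block, $e^*\mathcal T$ is therefore
a centered Gaussian vector whose real covariance lies between $(1-q)I/(2N)$ and
$(1+q)I/(2N)$. The same holds for $e^*\mathcal TO'\in\C^k=\R^{2k}$. Thus
$N\norm{\mathsf r_jO_j}^2$ lies stochastically between $(1-q)E_k$ and
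$(1+q)E_k$. By concavity of $\log(1+x)$, the mean of $Y_j$ lies between
$(1-q)\phi_k(d_j)$ and $(1+q)\phi_k(d_j)$. Averaging over the block proves
\eqref{eq:means} for $w$.

For the row of $\bar w$, the columns of $O_j$ lie in the direct sum of the
coordinate line of $w$ and the range of the preceding frame. Hence
$\norm{\mathsf r_jO_j}^2\le\tau^2+\norm{e'^*\mathcal TO'}^2$, which has
conditional mean at most $(k+2)/N$. For a real eigenvalue the corresponding
mean is $k/N$. In both cases, Jensen's inequality gives
\[
 0\le\E'Y_j\le3\log(1+k/d_j^2)\le5\phi_k(d_j).
\]
The last step uses $\phi_k(s)\ge\E[\min(1,E_k/k)]\log(1+k/s^2)$ and
$\E\min(1,E_k/k)\ge\E\min(1,E_1)=1-e^{-1}$. This proves \eqref{eq:means}.

Suppose that $\sqrt N|z-a|\ge4D$ with $D\ge1$. If $\sqrt N\,\Im z\ge2D$, then
$\epsilon_j\le1/D$ whenever $d_j<D$. Otherwise $\sqrt N|\Re z-a|\ge2D$, and no
index with $d_j<D$ belongs to $\W$. In either case Lemma~\ref{lem:sums} gives
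\[
 \sum_{j\in J}\epsilon_j\phi_k(d_j)\le CL/D+o(L).
\]
It follows that $\sum_j\E'Y_j=\Sigma+o(L)$ for admissible $z$. For every $z$,
this sum is at most $5\Sigma\le CL$.

\emph{Concentration.}
For a pair, put $\Theta=\tau^2+\norm{\mathcal TO'}_\HS^2$; for a single
eigenvalue, put $\Theta=\norm{\mathsf r_jO_j}^2$. Then
$\norm{\mathsf r_jO_j}^2\le\Theta$ on the class, and the conditional probability
that $N\Theta>s$ is at most $Ce^{-cs}$. The class contributes at most
$2\log(1+N^{20}\Theta)$ to $\mathcal L$. Truncate each such contribution at
$b=42\log N$. This changes nothing outside an event of probability
$O(e^{-cN})$, and it changes the conditional means by $O(e^{-cN})$. The
truncated contributions lie in $[0,b]$, so their conditional variances sum to
at most $v=CbL$. By Freedman's inequality \cite{Freedman}, their sum differs
from the sum of their conditional means by more than $x$ with probability at
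most $2\exp\{-x^2/(2v+2bx)\}$. Take $x=C'\omega=o(L)$ with $C'$ large.
\end{proof}

The order of the logarithm and the expectation in $\phi_k$ matters. Replacing
$E_1$ by its mean would change the constant $\Phi_1(0)=\sqrt\pi$ to $2$.

Let $v_j$ be a unit eigenvector of $X$ for $z_j$, and let $\mathcal E_J$ be the
complex span of $\{v_j:j\in J\}$. For a union of classes $J$ and $i\notin J$,
define
\[
 \kappa(i,J)=-2\log\dist(v_i,\mathcal E_J).
\]
Use a Schur form that begins with $J$ and continues with $[i]$. Let $\Xi$ be the
block column above the diagonal block of $[i]$. Condition on that diagonal
block, and let $O$ be its unit eigenvector for $z_i$. Then $v_i$ is
proportional to $(Z,O,0)$ with $z=z_i$, and $\mathcal E_J$ is spanned by the
first $|J|$ coordinates. Hence
\begin{equation}\label{eq:kappa}
 \kappa(i,J)=\log(1+\norm Z^2),
\end{equation}
and Lemma~\ref{lem:product} applies to $\kappa(i,J)$ with $k=1$.

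\section{Passing to the covariance spectrum}\label{sec:covariance}

The law $\Prob$ is invariant under $X\mapsto X^*$. In this section we may
therefore replace $Q$ by the matrix of the form
\begin{equation}\label{eq:form}
 \langle v,Qv\rangle=\int_0^\infty\norm{B^*e^{tA}v}^2\dd t,\qquad v\in\C^N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\mathcal G$ and take $D_N=\log N$. Call an index $i$ admissible if
$z_i$ is admissible. By \eqref{eq:wall-count} and \eqref{eq:bulk-count}, the
number of other indices is $O(L\log N)=o(m_N)$.

\emph{Thinning the wall.}
Fix $x>0$, and put $h=x\delta$ and $p=h/\max(F,h)$. Given the spectrum, keep
each class $[j]\subset\W$ with probability $p(y_j)$, independently of the other
classes and of $X$. This is well defined because $p$ is even. Let $J_0$ be the
set of kept indices, and let $J=J_0\cup\W^c$.

The superlevel sets of $1-p$ are intervals of length $O(\sqrt\delta)$, and
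$(1-p)F=(F-h)_+$. Integrating \eqref{eq:wall-count} over these sets gives
\[
 \sum_{j\in\W}(1-p(y_j))=NH(h)+O(\omega\sqrt{N\delta})=NH(h)+o(m_N).
\]
The number of deleted indices has this conditional mean and variance $O(m_N)$.
With probability tending to one, therefore,
\begin{equation}\label{eq:deleted}
 N-|J|=|\W\setminus J_0|=NH(h)+o(m_N).
\end{equation}

For each $i$, the sum of $\phi_1(\sqrt N|z_i-z_j|)$ over $j\in J_0\setminus[i]$
is a sum of independent nonnegative class contributions of size $O(\log N)$.
Its mean is given by \eqref{eq:sum-wall}; omitting the conjugate of $z_i$ costs
$O(\log N)$. By Bernstein's inequality, it is within $O(\omega)$ of its mean with
probability at least $1-N^{-3}$. Adding the indices outside $\W$ changes it by
$o(L)$. Now condition also on $J_0$, and apply Lemma~\ref{lem:product} through
\eqref{eq:kappa}, using a separate Schur form for each $i$ and each of the two
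sets. A union bound shows that, with probability tending to one, for all
admissible $i$,
\begin{equation}\label{eq:thinned}
 \kappa(i,J_0\setminus[i]),\ \ \kappa(i,J\setminus[i])
 =\sqrt{\pi N}\,\min\{F(y_i),h\}\,g(\sqrt N\gamma_i)+o(L).
\end{equation}

\emph{A subspace with small variance.}
Let $v=\sum_{i\in J}c_iv_i$. Then
$|c_i|\dist(v_i,\mathcal E_{J\setminus\{i\}})\le\norm v$. If $[i]$ is a pair,
the components of its two eigenvectors orthogonal to
$\mathcal E_{J\setminus[i]}$ are eigenvectors of a block \eqref{eq:block}. The
sine of their angle is $2|y_i|/\sqrt{\tau^2+4y_i^2}$, which is at least
$N^{-12}$ on $\mathcal G$. In all cases,
\begin{equation}\label{eq:coefficients}
 |c_i|\le N^{12}e^{\kappa(i,J\setminus[i])/2}\norm v,\qquad
 \norm{e^{tA}v}\le Ne^{-t/N^3}\max_i|c_i| .
\end{equation}
Restrict $v$ to the span of the admissible indices of $J$. Since $g\le1$ and
$\norm B=1$, equations \eqref{eq:form}, \eqref{eq:thinned} and
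\eqref{eq:coefficients} give
\begin{equation}\label{eq:upper}
 \langle v,Qv\rangle\le e^{\sqrt{\pi N}h+o(L)}\norm v^2
 \quad\text{on a subspace of codimension }NH(h)+o(m_N).
\end{equation}
Inequality \eqref{eq:coefficients} also holds when $J$ is the set of all
indices. Lemmas~\ref{lem:sums} and \ref{lem:product}, with $p\equiv1$, then give
\begin{equation}\label{eq:top}
 \norm{e^{tA}}^2\le e^{\Lambda_\beta+o(L)}e^{-2t/N^3}\quad(t\ge0),\qquad
 \log\lambda_1(Q)\le\Lambda_\beta+o(L),
\end{equation}
with probability tending to one, where $\Lambda_2=\sqrt{\pi N}F(0)$ and
$\Lambda_1=5\Lambda_2$.

\emph{A subspace with large variance.}
Choose a deterministic unit vector $b$, real if $\beta=1$, with $BB^*\ge bb^*$.
The law of $X$ is invariant under orthogonal or unitary conjugation. In
estimating the numbers $|b^*v_j|$, we may therefore regard $b$ as uniform on the
sphere and independent of $X$. Then
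$\Prob(|b^*v_j|\le\eta)\le C\sqrt N\eta$. Hence $\min_j|b^*v_j|\ge N^{-3}$ with
probability tending to one.

The Gram matrix of the functions $e^{t(z_j-a)}$, $j\in\W$, in $L^2(0,\infty)$ is
the Cauchy matrix $\mathsf C_{ij}=(2a-\bar z_i-z_j)^{-1}$. Cauchy's determinant
formula gives
\[
 (\mathsf C^{-1})_{ii}=2\gamma_i\prod_{j\in\W\setminus\{i\}}
     \Bigl(1+\frac{4\gamma_i\gamma_j}{|z_i-z_j|^2}\Bigr).
\]
Since $\gamma_j\le s_0$ on $\W$, \eqref{eq:sum-cauchy} shows that
$\tr\mathsf C^{-1}\le e^{o(L)}$. Consequently, for $v=\sum_{j\in\W}c_jv_j$,
\begin{equation}\label{eq:dephasing}
 \langle v,Qv\rangle\ge\int_0^\infty
   \Bigl|\sum_{j\in\W}c_j(b^*v_j)e^{t(z_j-a)}\Bigr|^2\dd t
 \ge e^{-o(L)}\sum_{j\in\W}|c_j|^2 .
\end{equation}

Let $\mathcal D$ be the set of admissible indices in $\W\setminus J_0$. For
$i\in\mathcal D$, let $\tilde v_i$ be the component of $v_i$ orthogonal to
$\mathcal E_{J_0}$. A deleted index has $F(y_i)>h$ and
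$\sqrt N\gamma_i\le L^{-1/2}$. Thus \eqref{eq:thinned} gives
$\norm{\tilde v_i}^2\le e^{-\sqrt{\pi N}h+o(L)}$. The vector
$v=\sum_{i\in\mathcal D}c_i\tilde v_i$ lies in $\mathcal E_\W$, and its
coefficient on $v_i$ is $c_i$ for each $i\in\mathcal D$. In particular, the
$\tilde v_i$ are linearly independent. Moreover,
\[
 \norm v^2\le Ne^{-\sqrt{\pi N}h+o(L)}\sum_{i\in\mathcal D}|c_i|^2 .
\]
Together with \eqref{eq:deleted} and \eqref{eq:dephasing}, this gives
\begin{equation}\label{eq:lower}
 \langle v,Qv\rangle\ge e^{\sqrt{\pi N}h-o(L)}\norm v^2
 \quad\text{on a subspace of dimension }NH(h)+o(m_N).
\end{equation}

\emph{Counts and ranks.}
The functions $H(x\delta)/\delta^{3/2}$ converge uniformly to
$H_*(x)=\pi^{-1}\int(F_*-x)_+$. This function is continuous, strictly decreasing
on $[0,F_*(0)]$, and zero afterward. Apply the min--max principle to
\eqref{eq:upper} at a level slightly below $x$, and to \eqref{eq:lower} at a
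level slightly above $x$. We obtain, for every $x>0$,
\[
 m_N^{-1}\#\{k:\log\lambda_k(Q)>x\sqrt\pi L\}\xrightarrow{\Prob}H_*(x).
\]
Define $H_*^{-1}$ as in \eqref{eq:H}. It is continuous and nonincreasing on
$[0,\infty)$, and eventually zero. With the convention $\lambda_k=0$ for $k>N$,
the counts give, for every $\rho>0$,
\[
 \frac{\log_+\lambda_{\lceil\rho m_N\rceil}(Q)}{\sqrt\pi L}
 \xrightarrow{\Prob}H_*^{-1}(\rho).
\]
By monotonicity, the convergence is uniform on $[\varepsilon,\infty)$. Letting
$\rho\downarrow0$ also gives $\log\lambda_1(Q)\ge\Lambda_2-o_\Prob(L)$. In the
complex case, \eqref{eq:top} is the matching upper bound, so the convergence is
uniform on $(0,\infty)$. Finally, the monotone functions
$H^{-1}(\rho\delta^{3/2})/\delta$ converge to $H_*^{-1}(\rho)$ at every
$\rho\ge0$, and hence uniformly. This proves all the assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
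By \eqref{eq:parabola}, $F_*(s)=(1-a_c^3s^2/2)_+$. Hence
\[
 H_*(x)=\frac{4\sqrt2}{3\pi}\,a_c^{-3/2}(1-x)_+^{3/2},\qquad
 H_*^{-1}(\rho)=\Bigl(1-a_c\Bigl(\frac{3\pi\rho}{4\sqrt2}\Bigr)^{2/3}\Bigr)_+ .
\]
Take $\rho=k/m_N$ in the last step of the preceding proof.
\end{proof}

\begin{proposition}\label{prop:bounded}
Let $\delta\in(0,a_c]$ be constant, and fix $\rho\in(H(0),1)$. In both the real
and the complex case, $\lambda_{\lceil\rho N\rceil}(Q)$ is bounded in probability.
\end{proposition}

\begin{proof}
Let $J=\{j:\gamma_j\ge\eta\}$. The wall has $\mu$-mass $H(0)$. By
Proposition~\ref{prop:rigidity}, we can thus fix $\eta>0$ so that
$N-|J|\le(\rho-\eta)N$ for regular spectra and large $N$. Condition on such a
spectrum, and use \eqref{eq:product} with $z=a+iy$, a single column $\Xi$, and
$O=1$. By the tail bound on $\Theta$, the factor of $1+\norm Z^2$ belonging to a
class has conditional mean at most $1+CN^{-1}\sum|z-z_j|^{-2}$, where the sum
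is over the class. Since $|z-z_j|\ge\eta$ on $J$,
\[
 \E\norm{(z-T_J)^{-1}}_\HS^2=N\,\E\norm Z^2\le C\sum_{j\in J}|z-z_j|^{-2}.
\]
Integrate over $y$. By Plancherel's identity, the restriction of
\eqref{eq:form} to $\mathcal E_J$ has expected trace at most $CN$. By
interlacing, $\lambda_{\lceil\rho N\rceil}(Q)$ is at most this trace divided by
$\eta N$. Markov's inequality completes the proof.
\end{proof}

\section{Fixed frequencies and finite observation times}\label{sec:frequency}

Write $R(z)=(z-X)^{-1}$.

\begin{lemma}\label{lem:resolvent}
Fix $k\ge1$. Let $z=x+iy$ be deterministic and admissible, with $x\ge a$ and
$|z|\le3N$. On $\mathcal G$, outside an event of probability at most $2N^{-3}$,
\begin{equation}\label{eq:resolvent}
 \sum_{l=1}^k\log\sigma_l(R(z))^2
   =\sqrt N\,F(y)\,\Phi_k(\sqrt N(x-a))+o(L).
\end{equation}
The error term is deterministic and uniform in $z$.
\end{lemma}

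\begin{proof}
Let $\Xi$ be an independent $N\times k$ Gaussian matrix as in
Section~\ref{sec:products}. It remains Gaussian and independent in the Schur
basis. Apply Lemmas~\ref{lem:sums} and \ref{lem:product} with $O=I_k$ and $J$ the
set of all indices. They show that $\sum_{l\le k}\log(1+\sigma_l(R\Xi)^2)$ equals
the right side of \eqref{eq:resolvent}, outside an event of probability $N^{-3}$.

To remove $\Xi$, condition on $X$. Let the columns of $\mathsf V$ be the first
$k$ right singular vectors of $R$. The distance from one column of the square
matrix $\mathsf V^*\Xi$ to the span of the others is at least $|u^*\xi|$, where
$\xi$ is the corresponding column of $\Xi$ and $u$ is a unit vector independent
of $\xi$. The real or imaginary part of $u^*\xi$ has variance at least $1/(2N)$.
Thus, outside an event of probability $N^{-3}$, we have
$\sigma_k(\mathsf V^*\Xi)\ge N^{-5}$ and $\norm\Xi\le N$. In that case
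\[
 N^{-5}\sigma_l(R)\le\sigma_l(R\Xi)\le N\sigma_l(R),\qquad l\le k .
\]
On $\mathcal G$ we also have $\sigma_l(R)\ge1/(4N)$. Hence
$\log(1+\sigma_l(R\Xi)^2)=\log\sigma_l(R)^2+O(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frequency}]
The point $z=a+iy_N$ is admissible if we take $D_N=\sqrt N|y_N|$ in the real
case. Also $\lambda_k(S(y_N))=\sigma_k(R(z))^2$. Subtract \eqref{eq:resolvent}
for $k-1$ from the same formula for $k$, with $\Phi_0=0$. By
\eqref{eq:Phi-values},
\[
 \Phi_k(0)-\Phi_{k-1}(0)=\frac{\Gamma(k-\frac12)}{\Gamma(k)}
   =\sqrt\pi\binom{2k-2}{k-1}4^{1-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Put $\Lambda=\sqrt{\pi N}F(0)$, which is comparable to $L$, and
$P_T=\int_0^Te^{tA^*}e^{tA}\dd t$. With $b$ as in Section~\ref{sec:covariance},
$b^*P_Tb\le\tr Q_T\le\tr P_T$. By unitary invariance,
$b^*P_Tb\ge N^{-6}\norm{P_T}$ with probability tending to one. It therefore
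suffices to estimate $\tr P_T$.

\emph{The Laplace transform.}
For fixed $d>0$, Plancherel's identity gives
\[
 M(d):=\int_0^\infty e^{-2dt/\sqrt N}\norm{e^{tA}}_\HS^2\dd t
  =\frac1{2\pi}\int_\R\norm{R(a+d/\sqrt N+iy)}_\HS^2\dd y .
\]
We claim that
\begin{equation}\label{eq:laplace}
 \Lambda^{-1}\log M(d)\xrightarrow{\Prob}g(d).
\end{equation}
Call $z$ good if \eqref{eq:resolvent} holds there with $k=1$, and fix
$0<\eta<d$. By Fubini's theorem and Markov's inequality, with probability
tending to one at least half of the points on the line of integration with
$|y|\le\eta\sqrt\delta$ are good. This gives
\[
 \log M(d)\ge\sqrt{\pi N}F(\eta\sqrt\delta)\,g(d)-o(L).
\]
In the same way, with probability tending to one, the bad points of the
rectangle $a\le\Re z\le a+1$, $|\Im z|\le2N+1$ have area at most $N^{-3/2}$. By
\eqref{eq:top}, $\log\norm{R(z)}\le CL$ whenever $\Re z\ge a$. The function
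$\log\norm{R(z)}$ is subharmonic there. Averaging it over discs of radius
$\eta/\sqrt N$, in which the bad points have vanishing proportion, gives
\[
 \sup_{|y|\le2N}\log\norm{R(a+d/\sqrt N+iy)}^2\le\Lambda g(d-\eta)+o(L).
\]
For $|y|\ge2N$ the resolvent norm is at most $2/|y|$. Letting $\eta\to0$ proves
\eqref{eq:laplace}.

\emph{Inversion.}
We use the usual exponential tilting. Let $\nu$ be the image of the measure
$\norm{e^{tA}}_\HS^2\dd t$ under $t\mapsto t/(NF(0))$. Then
\[
 \tr P_T=\nu([0,s]),\qquad
 M(d)=\int e^{-2\Lambda du/\sqrt\pi}\,\nu(\mathrm du).
\]
The inequality $\nu([0,s])\le e^{2\Lambda ds/\sqrt\pi}M(d)$ gives the upper bound
$G(s)$.

From $g(d)=\frac2{\sqrt\pi}\int_0^\infty e^{-v^2-2dv}\dd v$, we see that
$-\frac{\sqrt\pi}2g'(d)$ decreases strictly from $1$ to $0$ on $[0,\infty)$. This
proves the stated properties of $G$. Fix $0<u_0<\min(s,1)$ and $0<\eta<s-u_0$,
and choose $d>0$ with $-\frac{\sqrt\pi}2g'(d)=u_0$. For $0<\epsilon<d$, the parts
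of $M(d)$ coming from $u>u_0+\eta$ and from $u<u_0-\eta$ are at most
\[
 e^{-2\Lambda\epsilon(u_0+\eta)/\sqrt\pi}M(d-\epsilon)
 \quad\text{and}\quad
 e^{2\Lambda\epsilon(u_0-\eta)/\sqrt\pi}M(d+\epsilon).
\]
For small fixed $\epsilon$, both are $o_\Prob(M(d))$ by \eqref{eq:laplace}. With
probability tending to one, therefore,
\[
 \nu([0,s])\ge\tfrac12M(d)\,e^{2\Lambda d(u_0-\eta)/\sqrt\pi}.
\]
As $\eta\to0$, this yields the lower bound $g(d)+2du_0/\sqrt\pi=G(u_0)$. The
concave function $G$ is continuous on $(0,\infty)$ and constant on $[1,\infty)$.
Let $u_0\uparrow\min(s,1)$ to finish the proof.
\end{proof}

\appendix
\section{The constrained equilibrium measure}\label{app:measure}

We verify Proposition~\ref{prop:measure}; compare \cite{Half1,Half2}.
In \eqref{eq:parameters}, both $r$ and the factor multiplying it decrease
strictly with $\vartheta$. Their product is $a_c$ at $\vartheta=0$ and is
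negative at $\vartheta=\pi/2$. Thus each $a\in[0,a_c)$ determines a unique
$\vartheta\in(0,\pi/2)$.

\emph{A conformal map.}
Let $f(\theta)=r(\cos\theta-\cos\vartheta)_+=f_0+2\sum_{k\ge1}f_k\cos k\theta$.
Then $f_k=O(k^{-2})$ uniformly in $\vartheta$, and
\[
 f_0=\frac r\pi(\sin\vartheta-\vartheta\cos\vartheta),\qquad
 f_1=\frac r{2\pi}(\vartheta-\sin\vartheta\cos\vartheta).
\]
Put $x_0=-a_c^2f_0$, so that $a=r\cos\vartheta+x_0$. For $|w|\ge1$, define
\[
 \mathcal S(w)=f_0+2\sum_{k\ge1}f_kw^{-k},\qquad
 \psi(w)=\frac r{1+\alpha}\Bigl(w+\frac\alpha w\Bigr)+x_0-\mathcal S(w).
\]
On the unit circle, $\Re\psi(e^{i\theta})=\min(r\cos\theta+x_0,a)$. Integration
by parts in $f_k$ and summation of the sine series give
\[
 \Im\psi(e^{i\theta})=\frac r{a_c^2}\sin\theta+\frac r\pi\int_0^\vartheta\sin t\,
   \log\left|\frac{\sin\frac{\theta+t}2}{\sin\frac{\theta-t}2}\right|\dd t ,
\]
which is positive for $0<\theta<\pi$. The $t$-derivative of the logarithm is
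$\sin\theta/(\cos t-\cos\theta)$. Integrating by parts once more, with the
primitive $\cos\theta-\cos t$ of $\sin t$, we obtain
$\Im\psi(e^{i\theta})=\mathsf y(\theta)$. On $(0,\vartheta)$,
\[
 \mathsf y'(\theta)=\frac r\pi\left[(\pi a_c^{-2}+\vartheta)\cos\theta+\sin\vartheta
   -\sin\theta\,\log\frac{\sin\frac{\vartheta+\theta}2}
                         {\sin\frac{\vartheta-\theta}2}\right]
\]
decreases strictly from a positive value to $-\infty$. Let $y_*$ be the maximum
of $\mathsf y$ on $[0,\vartheta]$. For $|y|\le y_*$, the set
$\{\theta\in[0,\vartheta]:\mathsf y(\theta)\ge|y|\}$ is an interval
$[\theta_1,\theta_2]$ whose endpoints depend continuously on $y$, and
$F(y)=f(\theta_1)-f(\theta_2)$. Hence $F$ is continuous, even and nonincreasing
in $|y|$. Set
\[
 \Omega=\{r\cos\theta+x_0+iy:\vartheta<\theta<\pi,\ |y|<\mathsf y(\theta)\},\qquad
 K=\overline\Omega\cup[a-iy_*,a+iy_*].
\]
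The curve $\psi(e^{i\theta})$ traces $\partial K$. It winds once around the
points of $\Omega$ and does not wind around the points outside $K$. Since $\psi$
has a simple pole at infinity, the argument principle shows that on $|w|>1$ it
takes each value outside $K$ once and takes no value in $\Omega$. It takes no
value on $\partial K$ either. Otherwise, by the open mapping theorem, some nearby
value off $\partial K$ would be taken twice. Thus $\psi$ maps $|w|>1$ conformally
onto $\C\setminus K$. It is real on the real axis and preserves the upper
half-plane.

\emph{The Cauchy transform.}
Define $\Psi(z)=2\Re z$ on $\Omega$, and $\Psi(\psi(w))=r(w+1/w)+2x_0$ outside
$K$. The two definitions agree on $\partial\Omega\cap\{\Re z<a\}$. By the
Cauchy--Riemann equations, the right side of the wall corresponds to
$\mathsf y'>0$. The left side corresponds to $\mathsf y'<0$ where
$|y|>\mathsf y(\vartheta)$, and borders $\Omega$ elsewhere. In both cases, $\Psi$
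jumps by $2F(y)$ across the wall from left to right. Therefore
$\mathcal C(z)=\Psi(z)-(1+\alpha)z$ satisfies $\bar\partial\mathcal C=\pi\mu$ in
the sense of distributions. Outside $K$,
\[
 \mathcal C(\psi(w))=(1-\alpha)(r/w+x_0)+(1+\alpha)\mathcal S(w).
\]
This vanishes at infinity by the choice of $x_0$, and
$z\,\mathcal C(z)\to r^2a_c^{-2}+2rf_1=1$ by \eqref{eq:parameters}. Thus
$\mathcal C=2\partial U$ is the Cauchy transform of $\mu$, and $\mu$ has mass one.
These formulas bound $K$ and $\mathcal C$ uniformly in $a$, which gives the
Lipschitz bound on $U$.

\emph{The variational inequality.}
From $2\partial U=\mathcal C$ we obtain
\[
 \partial_x(V-U)=2x-\Re\Psi,\qquad \partial_y(V-U)=\Im\Psi .
\]
Both derivatives vanish on $\Omega$, and the second vanishes along
$[a-iy_*,a+iy_*]$. Hence $V-U$ equals a constant $\ell$ on $K$. In the upper
half-plane $\Im\Psi\ge0$, so $V-U$ is nondecreasing in $|y|$. It remains to check
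\eqref{eq:EL} on the real axis to the left of $K$. There $x=\psi(w)$ with $w<-1$,
and
\[
 2x-\Psi=ra_c^{-2}(w-1/w)-2\mathcal S(w)<0,
\]
because $\Re\mathcal S$ is the harmonic extension of $f\ge0$. Thus $V-U$ increases
as $x$ moves left from $K$. This proves \eqref{eq:EL}.

\emph{Near the threshold.}
As $\vartheta\to0$, we have $r=a_c+O(\vartheta^3)$ and
$\delta=a_c\vartheta^2/2+O(\vartheta^3)$. For $0\le\theta<\vartheta$, put
$s_\pm=\sin\frac{\vartheta\pm\theta}2$. The logarithmic term in the bracket of
\eqref{eq:y} equals $2s_+s_-\log(s_+/s_-)$, which lies in $[0,2s_+^2]$. Hence
$\mathsf y(\theta)=\theta/a_c+O(\vartheta^2)$ uniformly on $[0,\vartheta]$. This
gives $y_*\le C\sqrt\delta$ and, by \eqref{eq:F},
\[
 F(y)=\tfrac12a_c(\vartheta^2-a_c^2y^2)_++O(\vartheta^3),
\]
which is \eqref{eq:parabola}.\qed

\end{document}
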